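# Identification in Partially Linear Models With Arbitrarily Missing Covariates

Claude

*Autonomous unpublished manuscript*

Inference in the partially linear model $E(Y\mid X,Z)=X^T\beta+\nu(Z)$ with an incomplete covariate $X$ usually assumes that $X$ is missing at random. We ask what can be learned about $\beta$ when nothing is assumed about the missingness, and whether it then helps to know the range of the missing values. Suppose that the observed data have finite means, that $\nu$ is unrestricted, and that $X$, which is observed or missing as a whole, ranges over a compact connected set or a polyhedron, possibly the whole space. We find the identified set explicitly. At each level of $Z$, a slope and an intercept are checked by sorting the responses of the incomplete cases and solving two scalar differential equations, whatever the dimension of $X$. The criterion is convex in the intercept. It does not involve the range of $X$, so a known range of this kind carries no information about $\beta$. The hypothesis $\beta=0$ can be refuted exactly when an inequality between two mean absolute deviations fails. For a scalar exposure and normal data that happen to be missing completely at random with probability $\eta$, this occurs when the absolute partial correlation exceeds $\eta/(1-\eta)$. For bounded data and a known modulus of continuity of $\nu$, sorting also yields confidence sets that have finite-sample coverage and whose limit points lie in the identified set.

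KEY WORDS: Causal null hypothesis; Conditional moment restriction; Missing not at random; Partial identification; Semiparametric regression; Sensitivity analysis.

## 1. INTRODUCTION

Let $Y$ be a response, $X$ a $p$-dimensional exposure, and $Z$ a vector of confounders, and consider the partially linear model

$$Y=X^T\beta+\nu(Z)+\epsilon,\qquad E(\epsilon\mid X,Z)=0. \tag{1}$$

Liang, Wang, Robins, and Carroll (2004) showed how to estimate $\beta$ when $X$ is sometimes missing. They were drawn to (1) because, without unmeasured confounding, it holds automatically with $\beta=0$ when the exposure has no effect (Robins, Mark, and Newey 1992). The causal null hypothesis can therefore be tested without parametric assumptions. One strong assumption remains. With $\delta$ the indicator that $X$ is observed, their methods need $X$ to be missing at random:

$$P(\delta=1\mid X,Y,Z)=P(\delta=1\mid Y,Z). \tag{2}$$

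What is left if (2) is dropped, and how much of the loss is recovered by knowing the range of $X$? At first sight everything depends on that range. For scalar $X$, the slope equals $E\{\operatorname{cov}(X,Y\mid Z)\}/E\{\operatorname{var}(X\mid Z)\}$. Widely dispersed missing values push this ratio toward 0, however small their proportion. Bounds on least squares coefficients therefore start from a prescribed range (see, e.g., Dunias 2026).

Model (1) says more than least squares does, because the residuals must average to 0 at every value of $X$. Using this restriction in full is difficult. Aucejo, Bugni, and Hotz (2017) characterized the identified set for conditional moment models with missing covariates, judged it usually too complex to compute, and worked with supersets. Fankhauser and Peled (2026) recently obtained the sharp set by embedding countably many moment restrictions in an infinite-dimensional random set, and gave a linear programming representation and confidence sets. Theirs is the closest work to ours, and it also covers interval-observed covariates and other moment functions.

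We show that for model (1), despite its nonparametric component, the problem has an explicit solution. A single sorted assignment of the incomplete cases replaces the infinite family of restrictions. The solution shows that the first impression is wrong: when $\nu$ is unrestricted, knowing that $X$ lies in a given compact connected set or polyhedron adds nothing about $\beta$. It also shows exactly when the causal null hypothesis can still be refuted. We know of no earlier explicit solution, and of no earlier result on the irrelevance of the range.

Several of our tools have a history. Integrated quantile functions appear in the bounds of Cross and Manski (2002). D'Haultfœuille, Gaillac, and Maurel (2025) used them to find the identified set in model (1) when the laws of $(Y,Z)$ and $(X,Z)$ are known but $X$ and $Y$ are never linked; that set always contains 0. Here the law of $X$ is unknown and some records are linked. Our sorting rule is an instance of assignment by comparative advantage (Sattinger 1975), and building a mean-preserving coupling in order resembles the construction of Beiglböck and Juillet (2016).

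Section 2 defines the criterion. Section 3 shows that it is sharp and extends it to other links and to partly ignorable missingness. Section 4 treats the null hypothesis and normal data, Section 5 gives confidence sets, and Section 6 notes the limits of the results. All proofs are in the Appendix.

## 2. THE MODEL AND THE CRITERION

We observe $(Y,Z,\delta,\delta X)$ and know that $X$ lies in a closed set $\mathcal X\subseteq\mathbb R^p$. A *completion* is a law of $(Y,X,Z,\delta)$ with $X\in\mathcal X$ that induces the observed law. A slope $b$ and a Borel function $\nu$ are *compatible* with the data if some completion has $E(Y\mid X,Z)=X^Tb+\nu(Z)$. The identified set $\mathcal B$ consists of the slopes that are compatible for some $\nu$.

Fix a level $z$ of the confounders, which we suppress when possible, and define

$$F(dx)=P(\delta=1,X\in dx\mid Z=z),\qquad Q(dy)=P(\delta=0,Y\in dy\mid Z=z).$$

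Write $|\cdot|$ for the total mass of a measure, so that $\eta=|Q|$ is the probability that $X$ is missing. Let $r(x)=E(Y\mid X=x,Z=z,\delta=1)$ be the complete-case regression, which need not be linear.

Consider a candidate regression $u(x)=x^Tb+v$. Wherever $u>r$, incomplete cases must be assigned to pull the mean up. A case with response $y$ contributes $y-u(x)$. For $y'>y>u$, the ratio $(y'-u)/(y-u)$ increases with $u$, which suggests sending the largest responses to the points where $u$ is highest. The smallest responses are used in the same way where $u<r$. The following steps count the cases that this requires.

*Step 1.* Record the corrections needed at each height by two measures on the line:

$$D^+(B)=\int 1\{u\in B\}(u-r)_+\,dF,\qquad D^-(B)=\int 1\{-u\in B\}(r-u)_+\,dF.$$

*Step 2.* For a finite measure $D$, let $q_D(s)=\sup\{t:D[t,\infty)\ge s\}$ be its quantile function taken from the top. Consider strictly increasing, absolutely continuous functions $a:[0,|D|]\to[0,|Q|]$ that solve

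$$\big[q_Q\{a(s)\}-q_D(s)\big]\,a'(s)=1\ \text{ almost everywhere},\qquad a(0)=0. \tag{3}$$

Let $c(D,Q)$ be the infimum of $a(|D|)$ over the solutions. Set $c(D,Q)=\infty$ if there is no solution, and $c(0,Q)=0$.

*Step 3.* With $Q^-$ the image of $Q$ under $y\mapsto-y$, compute

$$A(z,b,v)=c(D^+,Q)+c(D^-,Q^-).$$

*Step 4.* Accept $(b,v)$ at $z$ if

$$A(z,b,v)\le\eta(z). \tag{4}$$

*Remark 1.* No search over solutions of (3) is needed. If $D$ has masses $D_1,\dots,D_J$ at $u_1>\dots>u_J$, put $t_0=0$ and

$$t_j=\min\Big\{t\in[t_{j-1},|Q|]:\int_{t_{j-1}}^t\{q_Q(s)-u_j\}\,ds\ge D_j\Big\}. \tag{5}$$

Then $c(D,Q)=t_J$, or $\infty$ if one of these sets is empty. This takes one pass through two sorted lists. For general $D$, let $D^{(k)}$ discard the mass below $-k$ and move the mass at $u\ge -k$ down to $\min(2^{-k}\lfloor2^ku\rfloor,k)$. Then $c(D^{(k)},Q)$ increases to $c(D,Q)$, so discretization never excludes a compatible slope. Section A.1 proves these facts.

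## 3. MAIN RESULTS

### 3.1 The Identified Set

*Assumption 1.* (a) $E|Y|<\infty$ and $E(\delta\|X\|)<\infty$.

(b) The closed set $\mathcal X$ contains the support of the observed $X$.

(c) For every $b$, the set $\{x^Tb:x\in\mathcal X\}$ is a closed interval, possibly unbounded or a single point.

Part (c) holds for every compact connected set and every polyhedron, including $\mathbb R^p$. We need no densities, no smoothness, and no lower bound on the probability of observing $X$.

*Theorem 1.* Let Assumption 1 hold.

(a) A slope $b$ belongs to $\mathcal B$ if and only if, for almost every $z$, (4) holds for some $v$. In particular, $\mathcal B$ is the same for every $\mathcal X$ that satisfies Assumption 1.

(b) If $\{x^Tb:x\in\mathcal X\}=\mathbb R$, then $(b,\nu)$ is compatible if and only if $A\{z,b,\nu(z)\}\le\eta(z)$ for almost every $z$.

When $\mathcal X=\mathbb R^p$, part (b) gives the compatible nonzero slopes under any restriction on $\nu$. It thus covers smooth $\nu$, as well as ordinary linear regression with further, fully observed covariates.

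The next result reduces the search over $v$ to a convex problem in one variable.

*Theorem 2.* Let Assumption 1 hold.

(a) For almost every $z$ and every $b$, the function $v\mapsto A(z,b,v)\in[0,\infty]$ is convex. Its first term is nondecreasing and its second is nonincreasing.

(b) If $r(x,z)=x^T\beta_0+\nu_0(z)$, then $\mathcal B$ contains $\beta_0$ and the segment from $\beta_0$ to each of its points.

### 3.2 The Role of the Range

The range is irrelevant because of what can be done with the incomplete cases that Step 3 leaves unused. If their mean response is a value that $u$ takes on $\mathcal X$, they can all be placed at one point without disturbing the regression. Otherwise they can be spread out so as to move the regression by the same amount at every $x$. This changes $\nu(z)$ and leaves the slope alone.

Known relations among the missing covariates are irrelevant for the same reason. Suppose that $X=(T,T^2)^T$ for a dose $T\in[0,1]$. The identified set is unchanged if the missing $X$ is allowed to lie anywhere in the plane.

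Assumption 1(c) cannot be omitted. Let there be no $Z$, let the complete cases $(X,Y)=(0,0)$ and $(1,1)$ each have probability $1/3$, and let $Y=1/2$ in the remaining cases. The slope 1 is compatible when $\mathcal X=[0,1]$ but not when $\mathcal X=\{0,1\}$. For discrete ranges, the condition in Theorem 1(a) is still necessary.

### 3.3 Other Link Functions

*Theorem 3.* Replace (1) by $E(Y\mid X,Z)=g\{X^T\beta+\nu(Z)\}$, where $g$ is known, continuous, and strictly increasing on $\mathbb R$. In addition to Assumption 1, let $\mathcal X$ be compact and connected, let $Y$ lie in the closure of $g(\mathbb R)$, and let $\eta(Z)<1$ almost surely. Then Theorem 1(a) holds with $u(x)=g(x^Tb+v)$.

For binary $Y$ and logistic $g$, condition (4) becomes the pair of inequalities

$$\int\big\{(1-r)e^{x^Tb+v}-r\big\}_+dF\le Q\{1\},\qquad \int\big\{re^{-x^Tb-v}-(1-r)\big\}_+dF\le Q\{0\}, \tag{6}$$

and $\mathcal B$ is convex.

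### 3.4 Partly Ignorable Missingness

In the AIDS study of Liang et al. (2004), the case for (2) rested on the reason that most of the values were missing. This suggests mixing an ignorable mechanism with an arbitrary one, in the spirit of Ma, Verchand, Berrett, Wang, and Samworth (2024).

Suppose that the law of $X$ given $(Y,Z,\delta=0)$ puts weight $1-\kappa(Y,Z)$ on its law given $(Y,Z,\delta=1)$, and weight $\kappa(Y,Z)$ on an arbitrary law. The analyst chooses $\kappa$, with $\kappa=1$ wherever there are no complete cases. Let $\delta^*=0$ for the arbitrary component and $\delta^*=1$ otherwise. The law of $(Y,Z,\delta^*,\delta^*X)$ is then identified, and its completions give exactly the laws of $(Y,X,Z)$ that the mixture permits. Theorems 1–3 therefore apply to this law whenever it satisfies their conditions. The choice $\kappa=0$ is (2), and $\kappa=1$ assumes nothing.

## 4. THE CAUSAL NULL HYPOTHESIS

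### 4.1 General Theory

Let $\mu(Z)=E(Y\mid Z)$.

*Theorem 4.* Under Assumption 1(a) and (b), $0\in\mathcal B$ if and only if, almost surely,

$$E\big\{\delta\,|r(X,Z)-\mu(Z)|\ \big|\ Z\big\}\le E\big\{(1-\delta)\,|Y-\mu(Z)|\ \big|\ Z\big\}. \tag{7}$$

If $p=1$ and (7) fails on a set of $z$ of positive probability on which $r(\cdot,z)$ is nondecreasing, then every element of $\mathcal B$ is positive.

This result includes discrete exposures. The null hypothesis is refuted exactly when, at some levels of $Z$, the variation explained among the complete cases exceeds all of the variation among the incomplete cases, both measured by total absolute deviation.

### 4.2 Normal Data

Suppose that $p=1$ and that the data come from (1) with slope $\beta_0$. Given $Z$, let $X$ and $\epsilon$ be independent and normal with constant positive variances. Let $X$ be missing completely at random with probability $\eta\in(0,1)$, although the analyst does not know this. Define

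$$\lambda=\{\operatorname{var}(Y\mid Z)/\operatorname{var}(X\mid Z)\}^{1/2},\qquad b_\pm=(1-\eta)\beta_0\pm\eta\lambda .$$

By symmetry we may take $\beta_0\ge0$. The partial correlation is $\rho=\beta_0/\lambda$.

*Theorem 5.* In this setting $\mathcal B$ is an interval that contains $b_-$ and has largest element $b_+$. If $\rho\le\eta/(1-\eta)$, then $\mathcal B=[b_-,b_+]$. If $\rho>\eta/(1-\eta)$, then every element of $\mathcal B$ is positive.

The completions in this theorem are not required to be normal. For illustration, take $\eta=.138$, the missing fraction reported by Liang et al. (2004). The sign is then identified as soon as $\rho$ exceeds about $.16$. Under the mixture of Section 3.4 with constant $\kappa>0$, the theorem holds with $\kappa\eta$ in place of $\eta$.

Liang et al. worked with estimating functions $\epsilon H(X,Z)$ and chose $H$ linear in $X$. Under (2), this choice is a matter of efficiency. Without (2), it determines what can be learned. The proof of Theorem 5 excludes a slope $b\in(b_+,\lambda)$ by taking $H$ to be a signed power of $X-E(X\mid Z)$ with exponent $b/(\lambda-b)$.

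## 5. CONFIDENCE SETS

In this section $\mathcal X$ is compact and connected, $Z\in[0,1]^d$, and $Y$ lies in a known interval of length $R$. We also assume that $\nu$ varies by at most $\omega(h)$ on any cube of side $h$, where $\omega$ is known and $\omega(h)\to0$ as $h\to0$.

Fix a partition of $[0,1]^d$ into dyadic cubes $C$ of side $h$, and a partition of $\mathcal X$ into Borel cells $K_1,\dots,K_J$ of diameter at most $\ell$. Let $n_C$ of the $n$ subjects have $Z_i\in C$, and put

$$\tau_C=R\big\{n_C\log(2Jh^{-d}/\alpha)/2\big\}^{1/2}.$$

For a candidate $(b,v)$, define

$$\underline u_j=\inf_{x\in K_j}x^Tb+v-\omega(h),\qquad \overline u_j=\sup_{x\in K_j}x^Tb+v+\omega(h).$$

Summing over the complete cases with $Z_i\in C$ and $X_i\in K_j$, let

$$\hat D_j^+=\Big\{\sum_i(\underline u_j-Y_i)-\tau_C\Big\}_+,\qquad \hat D_j^-=\Big\{\sum_i(Y_i-\overline u_j)-\tau_C\Big\}_+ .$$

Let $\hat D^+$ put mass $\hat D_j^+$ at $\underline u_j$, and let $\hat D^-$ put mass $\hat D^-_j$ at $-\overline u_j$. Let $\hat Q$ be the counting measure of the responses of the incomplete cases in $C$. Define $\hat{\mathcal B}_n$ as the set of $b$ such that every cube has some $v$ with

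$$c(\hat D^+,\hat Q)+c(\hat D^-,\hat Q^-)\le|\hat Q|. \tag{8}$$

The left side is computed exactly by (5), and it is convex in $v$.

*Theorem 6.* Assume the conditions of this section.

(a) If the $(Y_i,X_i,Z_i)$ are iid from model (1), then $P(\beta\in\hat{\mathcal B}_n)\ge1-\alpha$ for every $n$. The indicators $\delta_i$ may depend arbitrarily on the entire sample.

(b) If the observed data are iid, $h\to0$, $\ell\to0$, and $J^2\log n/(nh^d)\to0$, then almost surely every limit of points $b_n\in\hat{\mathcal B}_n$, along any subsequence, belongs to $\mathcal B$.

Rejecting when $0\notin\hat{\mathcal B}_n$ thus gives a level-$\alpha$ test under every missingness mechanism. Under the conditions of (b), it is consistent against every law that violates (7). If (7) holds and $\mu$ has modulus $\omega$, then by Theorem 4 the observed law also arises under the null hypothesis, and no valid test has power above $\alpha$.

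## 6. DISCUSSION

The conditional mean restriction in (1) can determine the sign of an effect with no model for the missingness and no bound on the missing values. The identified set depends only on the complete-case regression, the distribution of the observed exposures, and the distribution of the responses of the incomplete cases.

Our results have limits. We have not solved the problem for nonzero slopes when $\mathcal X$ is discrete, or when $\mathcal X$ is bounded and $\nu$ is also restricted. In those cases (4) is necessary but may not be sufficient. We have not treated components of $X$ that go missing separately. Finally, the sets of Section 5 use conservative tail bounds, and we have neither derived their rate of convergence nor studied them numerically.

## APPENDIX: PROOFS

### A.1 The One-Sided Problem

Let $D$ and $Q$ be finite measures on $\mathbb R$ with $\int|y|\,dQ<\infty$. The function $q=q_Q$ is nonincreasing and left-continuous. Its integral $G(t)=\int_0^tq$ is concave and continuous on $[0,|Q|]$, and $\int y\,dQ'\le G(|Q'|)$ for every measure $Q'\le Q$.

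A *cover* of $D$ is a measure $\Gamma$ on pairs $(u,y)$ with $y$-marginal at most $Q$, with $u$ integrable, and with

$$\int 1\{u\ge t\}(y-u)\,d\Gamma\ge D[t,\infty)\quad\text{for all }t.$$

A *barrier* for $D$ is a nonincreasing function $M:\mathbb R\to[0,|Q|]$ with

$$G\{M(t)\}-tM(t)\ge D[t,\infty)+\int_t^\infty M(s)\,ds\quad\text{for all }t. \tag{A.1}$$

For finitely supported $D$, let $\bar c(D)$ be the value returned by (5).

*Lemma A.1.* With infima taken over covers and barriers,

$$c(D,Q)=\inf_\Gamma|\Gamma|=\inf_M\sup_tM(t)=\sup_k\bar c(D^{(k)}).$$

When this value is finite, it is attained by a solution of (3), by a cover, and by a barrier. For finitely supported $D$, it equals $\bar c(D)$.

*Proof.* We show that each quantity is at least the next, and that the last is at least the first.

(i) Given a solution $a$, take the image of $a'(s)\,ds$ under $s\mapsto(q_D(s),q\{a(s)\})$. Its $y$-marginal is the top portion of $Q$ of mass $a(|D|)$. By (3), it satisfies the covering inequality with equality. Both $y$ and $y-u>0$ are integrable, so it is a cover of mass $a(|D|)$.

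(ii) Given a cover, put $M(t)=\Gamma\{u\ge t\}$. Over $\{u\ge t\}$, the integral of $y$ is at most $G\{M(t)\}$ and the integral of $u$ is $tM(t)+\int_t^\infty M$. Hence $M$ is a barrier, and $\sup M=|\Gamma|$.

(iii) Let $M$ be a barrier for $D$. Let $D'$ have masses $D_j$ at $u_1>\dots>u_J$, with $D'[t,\infty)\le D[t,\infty)$ for all $t$. We claim that $\bar c(D')\le\sup M$.

By continuity, equality holds at each minimum in (5). Summation by parts then shows that $t_j$ is the least $t\ge t_{j-1}$ with

$$G(t)-u_jt\ge\sum_{i\le j}D_i+\sum_{i<j}(u_i-u_{i+1})t_i. \tag{A.2}$$

Suppose that $t_i\le M(u_i)$ for $i<j$. Because $M$ is nonincreasing, $M(u_j)\ge t_{j-1}$ and

$$\int_{u_j}^\infty M\ge\sum_{i<j}(u_i-u_{i+1})t_i.$$

By (A.1), $t=M(u_j)$ satisfies (A.2). So $t_j$ exists and is at most $M(u_j)$, and the claim follows by induction. It applies in particular to $D'=D^{(k)}$.

(iv) First let $D$ have finite support and $\bar c(D)<\infty$. Minimality of $t_j$ and monotonicity of $q$ give $q>u_j$ on $(t_{j-1},t_j)$. The map

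$$t\mapsto\sum_{i<j}D_i+\int_{t_{j-1}}^t(q-u_j)$$

is therefore continuous, concave, and strictly increasing on $[t_{j-1},t_j]$. Its inverse is continuous and convex, hence absolutely continuous. These inverses join to form a solution $a$ of (3), and $a(s)$ is the value of $\bar c$ for the top portion of $D$ of mass $s$. Together with (i)–(iii), this gives $c(D,Q)=\bar c(D)$. It also shows that $\bar c$ is monotone with respect to the tails $D[t,\infty)$.

Now let $D\ne0$ be general, with $c^*=\sup_k\bar c(D^{(k)})<\infty$. Let $a_k$ be the solution just constructed for $D^{(k)}$, and let $w_k=q_{D^{(k)}}$. For $s<|D|$ and $k$ large,

$$a_k(s)=\int_0^s\frac{dt}{q\{a_k(t)\}-w_k(t)}.$$

Monotonicity of $\bar c$, applied to top portions, shows that $a_k$ increases to a limit $a\le c^*$. Also $w_k\uparrow q_D$ almost everywhere, and $q(a_k)\downarrow q(a)$ by left-continuity. The denominators are positive almost everywhere and decrease in $k$, so monotone convergence gives

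$$a(s)=\int_0^s\frac{dt}{q\{a(t)\}-q_D(t)},$$

with $1/0=\infty$. The denominator is finite because $a(t)>0$. It is positive almost everywhere because $a\le c^*$. Thus $a$, extended continuously to $|D|$, solves (3) with terminal value $c^*$. By (i) and (ii), it also supplies the optimal cover and barrier. ∎

### A.2 Assignments at a Fixed Level of Z

Fix $z$ such that $\int(|r|+\|x\|)\,dF+\int|y|\,dQ<\infty$, which holds for almost every $z$. A *plan* for $u$ is a measure $\gamma$ on $\mathcal X\times\mathbb R$ with $y$-marginal at most $Q$, with $u$ integrable, and with

$$\int_B(r-u)\,dF+\int_{B\times\mathbb R}\{y-u(x)\}\,\gamma(dx,dy)=0\quad\text{for all Borel }B. \tag{A.3}$$

The plan is *full* if its $y$-marginal equals $Q$. A full plan is precisely a choice of $P(\delta=0,X\in dx,Y\in dy\mid Z=z)$ under which $E(Y\mid X,Z=z)=u(X)$.

*Lemma A.2.* A plan for $u$ exists if and only if (4) holds. It can then be chosen so that, almost everywhere, either $y>u(x)>r(x)$ or $y<u(x)<r(x)$.

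*Proof.* Restrict a plan to $\{u>r\}$ and map $(x,y)$ to $(u(x),y)$. By (A.3), this gives a cover of $D^+$. Restricting to $\{u<r\}$ and mapping to $(-u(x),-y)$ gives a cover of $D^-$ relative to $Q^-$. The two masses sum to at most $\eta$, so Lemma A.1 gives (4).

Conversely, assume (4). Let $a$ attain $c(D^+,Q)$. Let $K(t,dx)$ be the conditional law of $x$ given $u(x)=t$ under the measure $(u-r)_+\,dF$. Define

$$\gamma^+(B\times B')=\int_0^{|D^+|}K\{q_{D^+}(s),B\}\,1[q\{a(s)\}\in B']\,a'(s)\,ds.$$

This measure is carried by $\{y>u>r\}$, and (3) gives

$$\int_{B\times\mathbb R}(y-u)\,d\gamma^+=\int K(t,B)\,D^+(dt)=\int_B(u-r)_+\,dF.$$

Its $y$-marginal is the top portion of $Q$ of mass $c(D^+,Q)$. The reflected construction $\gamma^-$ uses the bottom portion of mass $c(D^-,Q^-)$. By (4), the two portions sum to at most $Q$. Hence $\gamma^++\gamma^-$ is a plan. ∎

*Lemma A.3.* Suppose that $u(x)=x^Tb+v$ has a plan and that $u(\mathcal X)$ is a closed interval. Then $x^Tb+v'$ has a full plan for some $v'$. If $u(\mathcal X)=\mathbb R$, one can take $v'=v$.

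*Proof.* Let $L$ be $Q$ minus the $y$-marginal of the plan $\gamma$. We may assume that $L\neq0$. Let $\bar y$ be its mean. If $\bar y=u(x_0)$ for some $x_0\in\mathcal X$, place all of $L$ at $x_0$. This preserves (A.3).

Otherwise, by symmetry, suppose that $\bar y<\min u=u(x_0)$. Let $u_\Delta$ be the candidate regression with intercept $v-\Delta$, and let $\Delta^*$ solve $u_{\Delta^*}(x_0)=\bar y$. Let $T$ be the sum of $F$ and the $x$-marginal of $\gamma$. For $0\le\Delta\le\Delta^*$, put

$$T_\Delta(dx)=\frac{u(x)-u_\Delta(x)}{u_\Delta(x)-\bar y}\,T(dx).$$

For $\Delta<\Delta^*$ the density is bounded, continuous in $\Delta$, and increasing in $\Delta$. By dominated and monotone convergence, $|T_\Delta|$ is a continuous nondecreasing map from $[0,\Delta^*]$ to $[0,\infty]$ that starts at 0.

Take the largest $\Delta$ with $|T_\Delta|\le|L|$. If $|T_\Delta|<|L|$, then $\Delta=\Delta^*$, and we make up the difference with an atom at $x_0$. Call the resulting measure $T^*$. Then $\gamma+T^*\times L/|L|$ has $y$-marginal $Q$.

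Replacing $u$ by $u_\Delta$ adds $\int_B(u-u_\Delta)\,dT$ to the left side of (A.3). The new cases add

$$\int_B(\bar y-u_\Delta)\,dT^*=-\int_B(u-u_\Delta)\,dT,$$

because the extra atom, if present, contributes 0. These changes cancel. The same identity shows that $u_\Delta\ge\bar y$ is integrable under $T^*$. ∎

*Lemma A.4.* If $u$ has a plan and $u'(x)$ lies between $r(x)$ and $u(x)$ for every $x$, then $u'$ has a plan.

*Proof.* Take the plan of Lemma A.2, and put $\theta=(u'-r)/(u-r)\in[0,1]$ where $u\ne r$. Multiply the plan by

$$\theta(x)\,\frac{y-u(x)}{y-u'(x)}\in[0,1].$$

Under the new measure, $y-u'$ is integrable, and its integral over $B\times\mathbb R$ is $\int_B\theta(u-r)\,dF=\int_B(u'-r)\,dF$. ∎

### A.3 Proofs of Theorems 1 and 3

Suppose that $(b,\nu)$ is compatible. The regression function is integrable by Jensen's inequality. For almost every $z$, the completion satisfies (A.3) on a countable generating algebra, and hence on all Borel sets. Lemma A.2 gives (4) with $v=\nu(z)$. This proves necessity in both parts of Theorem 1, without using Assumption 1(c).

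For sufficiency, note that $A$ is Borel in $(z,v)$, as the limit of the recursions (5). By the Jankov–von Neumann theorem (Kechris 1995, thm. 18.1), a Borel subset of a product of Euclidean spaces has a universally measurable selection on its projection. After modification on a null set, we obtain a Borel function $v(z)$ that satisfies (4) almost everywhere. In part (b), take $v=\nu$.

Now apply Lemmas A.2 and A.3 at each $z$. Their constructions are measurable in $z$. Quantile functions, the recursions, their limits, and the level $\Delta$ are measurable. The conditional law $K$ has a jointly measurable version. For $x_0$, take the lexicographically first point of least norm in the relevant closed level set. Integrating the full plans over $z$ gives a completion with regression $x^Tb+v'(z)$, where $v'=\nu$ in part (b). This proves Theorem 1.

For Theorem 3, Lemma A.2 did not use the form of $u$. In Lemma A.3, $u(\mathcal X)$ is now a compact interval, and the proof is unchanged unless $\bar y$ is the lower endpoint of $g(\mathbb R)$. In that case $u_\Delta\downarrow\bar y$ as $\Delta\to\infty$. Since $T\ge F\ne0$, we have $|T_\Delta|\to\infty$, and some finite $\Delta$ gives $|T_\Delta|=|L|$.

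For binary $Y$, equation (3) forces $q(a)=1$ almost everywhere. Thus $c(D^+,Q)=\int(u-r)_+/(1-u)\,dF$ if this integral is at most $Q\{1\}$, and $c(D^+,Q)=\infty$ otherwise. Likewise, the second term of $A$ is $\int(r-u)_+/u\,dF$ if this is at most $Q\{0\}$, and is infinite otherwise. Substituting the logistic function gives (6). Both integrals in (6) are jointly convex in $(b,v)$, so $\mathcal B$ is convex. ∎

### A.4 Proof of Theorem 2

Index $D^+$ by $v$, and put

$$S_v(t)=D_v^+[t+v,\infty)=\int1\{x^Tb\ge t\}(x^Tb+v-r)_+\,dF.$$

This is convex and nondecreasing in $v$. After translating the argument of $M$ by $v$, condition (A.1) reads

$$G\{M(t)\}-(t+v)M(t)\ge S_v(t)+\int_t^\infty M. \tag{A.4}$$

A barrier for $v$ is a barrier for every smaller intercept, which proves monotonicity.

Let $v_0<v_1$ have optimal barriers $M_0$ and $M_1$. Both satisfy (A.4) at $v_0$. So does their pointwise minimum, because at each $t$ the left side is that of one of them and the integral can only decrease. We may therefore assume that $M_0\le M_1$.

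Let $v_\theta$ and $M_\theta$ be the convex combinations with weights $1-\theta$ and $\theta$. Then

$$(1-\theta)v_0M_0+\theta v_1M_1-v_\theta M_\theta=\theta(1-\theta)(v_1-v_0)(M_1-M_0)\ge0.$$

With the concavity of $G$ and the convexity of $S_v$, this shows that $M_\theta$ satisfies (A.4) at $v_\theta$. By Lemma A.1, $c(D_v^+,Q)$ is convex. Reflection handles the second term. We used only that $S_v$ is convex and nondecreasing in $v$, so the argument also applies to (8).

For (b), $A\{z,\beta_0,\nu_0(z)\}=0$, so $\beta_0\in\mathcal B$. For any other compatible regression $u$, apply Lemma A.4 to $u'=(1-\theta)r+\theta u$, followed by Lemma A.2 and Theorem 1. ∎

### A.5 Proofs of Theorems 4 and 5

When $b=0$, the set $u(\mathcal X)$ is a point, so Lemma A.3 and the proof of Theorem 1 apply without Assumption 1(c). A constant that has a full plan must equal $\mu(z)$. Hence $0\in\mathcal B$ if and only if $A\{z,0,\mu(z)\}\le\eta(z)$ almost everywhere.

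Each of $D^\pm$ is now a single atom. By (5), the two terms of $A$ are finite exactly when

$$\int(\mu-r)_+\,dF\le\int(y-\mu)_+\,dQ,\qquad\int(r-\mu)_+\,dF\le\int(\mu-y)_+\,dQ.$$

They are then at most $Q(\mu,\infty)$ and $Q(-\infty,\mu)$, so (4) follows. Since $\int(r-\mu)\,dF+\int(y-\mu)\,dQ=0$, the two inequalities have equal slack. Each is therefore equivalent to their sum, which is (7).

Next let $r$ be nondecreasing, and let a nonincreasing $u$ have a plan. For any $x$ and $x'$,

$$\min\{r(x),u(x)\}\le\max\{r(x'),u(x')\};$$

compare the values of $r$ if $x\le x'$, and those of $u$ otherwise. So some constant lies between $r$ and $u$ everywhere. Lemmas A.4 and A.3 then imply (7) at this $z$. This proves Theorem 4.

For Theorem 5, center $X$ and $Y$ given $Z$ and rescale so that $X$ has unit variance. Every $z$ then presents the same problem. Setting $X=\pm Y/\lambda$ in the incomplete cases makes $X$ standard normal in both groups and gives the regression $b_\pm x$. Thus $b_\pm\in\mathcal B$, and $\mathcal B$ is an interval by Theorem 2(b).

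Let $b\in\mathcal B\cap(0,\lambda)$. By symmetry $A(z,b,v)=A(z,b,-v)$, so Theorems 2(a) and 1(b) give a completion with $E(Y\mid X)=bX$. All moments of $X$ are finite by Jensen's inequality. Put $\theta=b/(\lambda-b)$ and $H(x)=\operatorname{sign}(x)|x|^\theta$. Differentiation shows that

$$\max_xH(x)(y-bx)=(\lambda-b)|y/\lambda|^{\theta+1},$$

attained at $x=y/\lambda$. With $\xi$ standard normal, it follows that

$$0=E\{H(X)(Y-bX)\}\le\{(1-\eta)(\beta_0-b)+\eta(\lambda-b)\}E|\xi|^{\theta+1}.$$

Hence $b\le b_+$. Replacing $X$ by $-X$ shows that every $b\in\mathcal B\cap(-\lambda,0)$ satisfies $b\ge b_-$.

Now $0<b_+<\lambda$ and $\mathcal B$ is an interval, so $b_+$ is its maximum. If $\rho\le\eta/(1-\eta)$, then $-\lambda<b_-\le0$, and $b_-$ is its minimum for the same reason. Otherwise (7), which here reads $(1-\eta)\beta_0\le\eta\lambda$, fails, and the interval excludes 0. ∎

### A.6 Proof of Theorem 6

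(a) Given all of the $(X_i,Z_i)$, the errors are independent with mean 0, and each lies in an interval of length $R$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,

$$\Big|\sum_i\epsilon_i\,1\{Z_i\in C,\ X_i\in K_j\}\Big|\le\tau_C\quad\text{for all }C\text{ and }j.$$

On this event, take $b=\beta$ and let $v$ be the value of $\nu$ at a point of $C$. The regression lies between $\underline u_j$ and $\overline u_j$ on $K_j\times C$. If $\hat D_j^+>0$, the incomplete cases that truly belong to $K_j\times C$ therefore satisfy $\sum(Y_i-\underline u_j)\ge\hat D_j^+$.

These cases, placed at the heights $\underline u_j$, form a cover of $\hat D^+$. In the same way, the incomplete cases in cells with $\hat D_j^->0$ cover $\hat D^-$. No cell is of both kinds, so Lemma A.1 gives (8).

(b) Let $C=C_n(z)$ be the cube containing $z$. Along dyadic partitions, $h^d/P(Z\in C)$ is a nonnegative supermartingale under the law of $Z$, so it is bounded for almost every $z$. Because $nh^d/\log n\to\infty$, the Chernoff bound and the Borel–Cantelli lemma give $\liminf n_C/(nh^d)>0$ almost surely. Hence $J\tau_C/n_C\to0$.

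Next apply Hoeffding's inequality, the Borel–Cantelli lemma, and martingale convergence to a countable dense set of continuous functions. It follows that the empirical law of $(Y,\delta,\delta X)$ in $C$ converges weakly, almost surely, to its conditional law given $Z=z$. By Fubini's theorem, for almost every sample sequence both conclusions hold at almost every $z$. Fix such a sequence and such a $z$.

Let $b_n\in\hat{\mathcal B}_n$ converge to $b$ along a subsequence, and let $v_n$ satisfy (8) in $C$. If $\eta(z)=1$, then (4) is trivial, so suppose that $\eta(z)<1$. Recursion (5) assigns to the cells portions of $\hat Q$, with sum at most $\hat Q$, that supply each $\hat D_j^\pm$ exactly. Cells of equal height share their portion proportionally. Place each portion at a point of its cell and divide by $n_C$ to obtain a measure $\gamma_n$.

Let $P_n$ put mass $1/n_C$ at each complete pair $(X_i,Y_i)$ in $C$. The definition of $\hat D_j^\pm$ gives

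$$\sum_{j=1}^J\Big|\int_{K_j\times\mathbb R}(y-x^Tb_n-v_n)\,d(P_n+\gamma_n)\Big|\le\frac{J\tau_C}{n_C}+\|b_n\|\ell+\omega(h)\to0. \tag{A.5}$$

Since $|P_n|\to1-\eta(z)>0$ and the data are bounded, (A.5) shows that $v_n$ is bounded. Along a further subsequence, $v_n\to v$, and $\gamma_n$ converges weakly to a measure $\gamma$ whose $y$-marginal is at most $Q$.

A continuous function $H$ on $\mathcal X$ is approximated uniformly by functions that are constant on the cells. With $u(x)=x^Tb+v$, (A.5) therefore yields

$$\int H(r-u)\,dF+\int H(x)\{y-u(x)\}\,d\gamma=0.$$

So $\gamma$ is a plan, and Lemma A.2 gives (4). This holds for almost every $z$, and Theorem 1 gives $b\in\mathcal B$. ∎
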